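# Early Stopping Is Tikhonov Regularization Only for Quadratic Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the least squares loss, early stopped gradient descent in a reproducing kernel Hilbert space coincides with Tikhonov regularization under a modified penalty that does not depend on the labels. We ask which convex losses share this property. We show that no non-quadratic margin-based or distance-based loss does, even approximately. The reason is a universality theorem: for any such loss, once the step sizes sum to a large enough multiple of the sample size, the fitted values at finitely many points can approximate an arbitrary continuous function of their labels. For example, the projected last iterate can reverse a fixed fraction of the labels, whatever their values. For the hinge and logistic losses, any prescribed dependence of the signs on the labels can persist over arbitrarily wide ranges of stopping times.

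**Keywords:** iterative regularization, early stopping, Tikhonov regularization, implicit penalty, last iterate

## 1. Introduction

Early stopping is often explained as a penalty in disguise. For least squares this is literally true: the stopped iterate minimizes the empirical error plus a quadratic penalty determined by the inputs, the step sizes and the stopping time (Fleming, 1990; Ali et al., 2019; Sonthalia et al., 2024). For other convex losses, the known links are inequalities. Improving on Lin et al. (2016), Hu and Lei (2022) proved that the projected last iterate attains the known learning rates of Tikhonov regularization. They used this to account for the similar paths observed by Friedman and Popescu (2004). Other works compare the distances, norms and risks of the two schemes (Suggala et al., 2018; Wu et al., 2025; Paik et al., 2025; Schölpple et al., 2026).

In this paper we ask whether an exact penalty lies behind these inequalities. We allow it to be nonconvex and to depend on everything except the labels. Our first result shows that, for a non-quadratic loss, the last iterate can respond to the labels in an arbitrary way. Secondly, we deduce that quadratic losses are the only ones that always admit a penalty. For smooth regression losses, we also rule out exact penalties for essentially every kernel and every set of inputs. Finally, we show that for the usual classification losses the effect does not require a precisely tuned stopping time.

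The closest negative results are those of Dauber et al. (2020), who exclude implicit regularizers by building special convex objectives, and Vardi and Shamir (2021), who treat nonconvex ReLU models. Chatziafratis et al. (2019) make online gradient descent for support vector machines carry out computations by presenting examples in a designed order. Here the loss is given and may be arbitrarily close to quadratic, the model is linear, and every step uses the same convex objective.

Section 2 states the results. Section 3 proves the universality theorems, and Section 4 proves the results on penalties. Section 5 discusses their scope.

## 2. Learning Algorithms and Main Results

Let $K$ be a Mercer kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Let $\mathcal Y\subset[-B,B]$, and let $\phi:\mathcal Y\times\mathbb R\to\mathbb R_+$ be convex in its second variable, with left derivative $\phi'_-$. For inputs $x_1,\dots,x_m$ and labels $\mathbf y\in\mathcal Y^m$, put
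$$\mathcal E_{\mathbf y}(f)=\frac1m\sum_{i=1}^m\phi(y_i,f(x_i)).$$

**Definition 1** *Given step sizes $\eta_t>0$, set $f_1=0$ and*
$$f_{t+1}=f_t-\frac{\eta_t}m\sum_{i=1}^m\phi'_-(y_i,f_t(x_i))K_{x_i}.\tag{2.1}$$
*We write $f_T^{\mathbf y}$ to display the labels, $\hat f_T$ for the pointwise projection of $f_T$ onto $[-B,B]$, and $S_T=\sum_{t<T}\eta_t$.*

Two families of losses are of main interest.

- **(C)** $\mathcal Y=\{-1,1\}$, $B=1$ and $\phi(y,f)=V(yf)$, where $0$ is not a minimizer of $V$.
- **(R)** $\mathcal Y=[-B,B]$ and $\phi(y,f)=U(f-y)$, where $U(0)=0$ and $U$ does not vanish identically on $[-B,B]$.

Such a loss is *quadratic* if $V$ or $U$ is a polynomial of degree two. A convex function is *smooth* if it has a Lipschitz derivative.

**Assumption 1** *There are $y_a,y_b\in\mathcal Y$ such that $\phi(y_a,\cdot)$ is not a polynomial of degree at most two, and $0$ is not a minimizer of $\phi(y_b,\cdot)$.*

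Every non-quadratic loss of type (C) or (R) satisfies this. The next assumption says that the loss distinguishes the labels that we vary.

**Assumption 2** *The set $\mathcal Y_0\subset\mathcal Y$ is compact and $\phi$ is continuous on $\mathcal Y_0\times\mathbb R$. For some $c\in\mathbb R$ and $\gamma>0$, the map*
$$e(y)=\arg\min_{u\in\mathbb R}\Big\{\phi(y,c+u)+\frac{u^2}{2\gamma}\Big\}$$
*is injective on $\mathcal Y_0$.*

With $c=0$, this holds for every loss of type (C) on $\{-1,1\}$, and for every loss of type (R) on $\{0,y_b\}$. It holds on all of $[-B,B]$ for

- strictly convex $U$, with any $c$ and $\gamma$;
- the Huber and pinball losses, with $c=0$ and $\gamma$ large;
- the $\epsilon$-insensitive loss, with $c=B+\epsilon$ and $\gamma>2B$.

### 2.1 Main results for the last iterate

By the *linear kernel* we mean $K(x,x')=\langle x,x'\rangle$ on the unit ball of $\ell^2$.

**Theorem 1 (Universality)** *Suppose Assumptions 1 and 2 hold, and let $K$ be the linear kernel. For every $n\ge1$, every continuous $\Psi:\mathcal Y_0^n\to\mathbb R^n$ and every $\varepsilon>0$, there is a constant $C_0$ with the following property. Whenever*
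$$m\ge C_0,\qquad 0<\eta_t\le1,\qquad S_T\ge C_0m,\tag{2.2}$$
*there are inputs $x_1,\dots,x_m$ and fixed labels $y_{n+1},\dots,y_m$ such that*
$$\max_{i\le n}\big|f_T(x_i)-\Psi_i(y_1,\dots,y_n)\big|\le\varepsilon\qquad\text{for all }(y_1,\dots,y_n)\in\mathcal Y_0^n.$$

**Remark 1** *The order $m$ in (2.2) cannot be lowered in general. For smooth Lipschitz losses and small steps, the stability argument of Hardt et al. (2016) shows that one label changes $f_T$ by $O(S_T/m)$. For Lipschitz losses, the stopping rules of Hu and Lei (2022) have $S_T/m\to\infty$ when their approximation and capacity exponents are small.*

The effect can involve a fixed fraction of the sample.

**Corollary 1** *Under the assumptions of Theorem 1, let $h:\mathcal Y_0\to\mathbb R$ be continuous and $\varepsilon>0$. There is $C_0$ such that, under (2.2) and with $k=\lfloor m/C_0\rfloor$, some inputs and fixed labels $y_{k+1},\dots,y_m$ give $|f_T(x_i)-h(y_i)|\le\varepsilon$ for all $i\le k$ and all $y_1,\dots,y_k\in\mathcal Y_0$.*

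**Proof** Take an integer $C_0$ from Theorem 1 with $n=1$ and $\Psi=h$. Apply that theorem with sample size $C_0$ and steps $\eta_tC_0/m$. Place $k$ copies of the resulting sample in orthogonal subspaces, and set the remaining inputs to $0$. The copies evolve independently under (2.1). ■

**Example 1** *For the hinge loss, take $h(y)=-2y$ and $\varepsilon=1$. Then $\hat f_T(x_i)=-y_i$ for all $i\le k$, under each of the $2^k$ labelings. If these labels are fair coin flips, the estimator misclassifies all of them. It misclassifies fresh labels at the same inputs only half of the time.*

### 2.2 Comparison with Tikhonov regularization

**Definition 2** *Fix the loss, the kernel, the inputs, the steps and $T$. For $\epsilon\ge0$, we say that $f_T$ admits an $\epsilon$-penalty if there is $\Omega:\mathbb R^{\mathcal X}\to\mathbb R\cup\{+\infty\}$, not identically infinite, such that*
$$\mathcal E_{\mathbf y}(f_T^{\mathbf y})+\Omega(f_T^{\mathbf y})\le\mathcal E_{\mathbf y}(f)+\Omega(f)+\epsilon\qquad\text{for all }f\text{ and all }\mathbf y\in\mathcal Y^m.\tag{2.3}$$
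*The same definition applies to $\hat f_T$. A $0$-penalty is called exact.*

The usual Tikhonov estimator has the exact penalty $\lambda\|f\|_K^2$. Part (a) below is the known least squares equivalence, included to complete the dichotomy.

**Theorem 2 (Dichotomy)** *Let $\phi$ be of type (C) or (R).*

*(a) If $\phi$ is quadratic with second derivative $a$, and $\eta_ta\kappa^2<1$, then $f_T$ admits an exact penalty for every kernel, all inputs and every $T\ge2$.*

*(b) Otherwise, there are $\epsilon_0,C_0>0$, depending only on the loss, with the following property. Under (2.2), there are inputs for the linear kernel on which neither $f_T$ nor $\hat f_T$ admits an $\epsilon_0$-penalty.*

The gap $\epsilon_0$ does not shrink as $m$ and $T$ grow. To exclude exact penalties for smooth regression losses, no special inputs are needed.

**Theorem 3 (Arbitrary kernels)** *Let $\phi$ be of type (R), where $U\in C^3$, $U''>0$, and $U$ is not quadratic on $[-B,B]$. Suppose that two inputs satisfy $K(x_i,x_j)\ne0$ and $K_{x_i}\ne K_{x_j}$. Let $\eta_t=\eta t^{-\theta}$ with $\theta$ fixed.*

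*For each $T\ge2$, the iterate $f_T$ admits no exact penalty when $\eta$ is small enough. If $U$ is real analytic, then for all but countably many $\eta>0$, no iterate $f_T$ with $T\ge2$ admits one.*

This covers, for instance, the logistic loss for regression with a Gaussian kernel, on any sample containing two distinct inputs.

### 2.3 Ranges of stopping times

In Theorem 1 the sample is chosen for a given $T$. For classification, one sample can serve a whole range of stopping times.

**Theorem 4** *Let $K$ be the linear kernel and $\phi$ be of type (C), where $V$ is not both smooth and strongly convex. For every $\Psi:\{-1,1\}^n\to\{-1,1\}^n$ and $\Gamma\ge1$, there is $C_0$ with the following property. For all $m\ge C_0$ and $S\ge C_0m$, there are inputs and fixed labels $y_{n+1},\dots,y_m$ such that*
$$\operatorname{sign}f_T(x_i)=\Psi_i(y_1,\dots,y_n),\qquad i\le n,$$
*for all $y_1,\dots,y_n$, all steps $\eta_t\in(0,1]$, and all $T$ with $S\le S_T\le\Gamma S$.*

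The hinge, $p$-norm soft margin, logistic and exponential losses all qualify. The conclusion holds for any data-dependent choice of $T$ within the range, including a choice by a validation set.

**Remark 2** *The use of the last iterate matters. Write the logistic loss as $\log(2\cosh(f/2))-yf/2$, and let $\eta_t\kappa^2\le8$. Put $d_t=f_t^{\mathbf y}-f_t^{\mathbf y'}$ and $b=\frac1{2m}\sum_i(y_i-y_i')K_{x_i}$. A gradient step for the label-free part is nonexpansive, so $\|d_{t+1}-\eta_tb\|_K\le\|d_t\|_K$. Squaring and summing gives*
$$2\sum_{t<T}\eta_t\langle b,d_{t+1}\rangle_K\ge\|d_T\|_K^2\ge0.$$
*Hence raising a label never lowers the averaged iterate $S_T^{-1}\sum_{t<T}\eta_tf_{t+1}$ at that point.*

## 3. Controlled Flows and Technical Estimates

The proof has three steps. First, a heavily repeated part of the sample serves as a clock, which lets (2.1) imitate a flow whose objective changes with time. Next, widely separated speeds turn that flow into a sequence of minimizations. Finally, we use the varying curvature of the loss to copy values in one direction with almost no feedback. These copies connect the parts of a neural network.

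### 3.1 Controlled flows

Write $\psi=\phi(y_a,\cdot)$. A tuple $(P_1,\dots,P_k)$ of functions on $\mathbb R^D$ is *attainable* if it is a locally uniform limit of tuples of finite sums
$$P_j(w)=b_j+\sum_i\psi(c_{ij}+\langle z_i,w\rangle),\qquad j=1,\dots,k.\tag{3.1}$$
The vectors $z_i$ may not depend on $j$. Attainability is preserved by sums, limits, linear substitutions and repetition of entries.

**Definition 3** *A controlled system consists of a partition of $[0,L]$ into $k$ intervals, called stages, an attainable tuple of $k$ nonnegative functions, and a linear map $\ell:\mathbb R^D\to\mathbb R^n$. For $y\in\mathcal Y_0^n$ and $s$ in stage $j$, put*
$$G_y(s,w)=G_{y,j}(w)=P_j(w)+\sum_{i=1}^n\phi(y_i,c+\ell_i(w)).$$
*Its flow $w_y$ solves $w'\in-\partial G_y(s,w)$ almost everywhere, with $w(0)=0$.*

We use the following standard facts (Brezis, 1973). A finite convex function $G$ on a Euclidean space has a unique Lipschitz subgradient flow from each starting point. For every point $a$, it satisfies
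$$G(w(0))-G(w(s))=\int_0^s|w'|^2,\qquad G(w(s))-G(a)\le\frac{|w(0)-a|^2}{2s}.\tag{3.2}$$
For a controlled system, the subgradient inequality at $0$ and $G_y\ge0$ give
$$|w_y(s)|^2\le2\int_0^sG_y(s',0)\,ds'.\tag{3.3}$$
So the flows are bounded uniformly in $y$. By continuity and convexity, the functions $\phi(y,\cdot)$, $y\in\mathcal Y_0$, are uniformly Lipschitz on bounded intervals.

**Lemma 1** *Let $w$ be the flow of $G(s,\cdot)$ from $0$. Let $v$ be Lipschitz with $v(0)=0$, and suppose that almost everywhere*
$$G(s,w)\ge G(s,v)-\langle v',w-v\rangle-\Delta(s).$$
*Then $|v(s)-w(s)|^2\le2\int_0^s\Delta$.*

**Proof** Adding $G(s,v)\ge G(s,w)-\langle w',v-w\rangle$ gives $\frac{d}{ds}|v-w|^2\le2\Delta$. ■

The next two lemmas use the two parts of Assumption 1. They are proved in the Appendix.

**Lemma 2** *There is $\vartheta\in(0,1]$ such that the tuple $\big((1+\vartheta\beta_j)\lambda(w)^2\big)_j$ is attainable for every linear form $\lambda$ and all $\beta_j\in\{-1,0,1\}$. If $\psi$ is not both smooth and strongly convex, one can take $\vartheta=1$.*

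**Lemma 3** *Let $g$ be the flow of $\phi(y_b,\cdot)$ from $0$. The functions $s\mapsto g(\mu s)$, $\mu>0$, span a dense subspace of $\{h\in C[0,L]:h(0)=0\}$.*

### 3.2 From flows to iterates

**Proposition 1** *Fix a controlled system, $s_0\in(0,L]$ and $\varepsilon>0$. There is $C_0$ such that, for $m\ge C_0$ and $S\ge C_0m$, some inputs for the linear kernel and fixed labels $y_{n+1},\dots,y_m$ satisfy*
$$\big|f_T(x_i)-c-\ell_i(w_y(S_T/S))\big|\le\varepsilon,\qquad i\le n,$$
*for all $y\in\mathcal Y_0^n$, all steps in $(0,1]$, and all $T$ with $s_0\le S_T/S\le L$.*

**Proof** Choose $R$ with $|w_y|\le R-1$ for all $y$, and fix a small $\delta>0$. By (3.1), there is a sum
$$\sum_{i=1}^M\phi(y_i,c_i(s)+\langle z_i,w\rangle)$$
that is within $\delta$ of $G_y(s,w)$ for $|w|\le R$, up to a term depending only on $s$. Here the $c_i$ are step functions. For $i\le n$ we have $c_i=c$ and $\langle z_i,\cdot\rangle=\ell_i$. For $i>n$ we have $y_i=y_a$.

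Put $C_1=\max_i\|c_i\|_\infty+2$. Let $C_2$ be a common Lipschitz constant of these losses on $|v|\le C_1+R\max_i|z_i|$. Lemma 3 provides functions $\tilde c_i(s)=\sum_{l=1}^ra_{il}g(\mu_ls)$ with
$$\|\tilde c_i\|_\infty\le C_1-1,\qquad C_2\sum_i\int_0^L|\tilde c_i-c_i|\le\delta,$$
and with $|\tilde c_i-c|\le\delta$ on $[s_0,L]$ for $i\le n$.

*The sample.* Let $N$ be a large integer, and let $\mathbf e_l$ be the standard basis of $\mathbb R^r$. In $\mathbb R^D\times\mathbb R^r$, take

- the vectors $\big(z_i,\sum_la_{il}\sqrt{\mu_l/N}\,\mathbf e_l\big)$ with labels $y_i$, for $i\le M$;
- $N$ copies of each vector $\big(0,\sqrt{\mu_l/N}\,\mathbf e_l\big)$, with label $y_b$.

Multiply these vectors by $\sqrt{m/S}$, and add zero inputs until there are $m$ points. If $C_0$ is large enough in terms of $N$, this is possible and all inputs lie in the unit ball.

*The iteration.* The value of $f_t$ at the $l$-th repeated input is a number $\xi_{t,l}$, and for $i\le M$,
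$$f_t(x_i)=\sum_la_{il}\xi_{t,l}+\langle z_i,w_t\rangle.\tag{3.4}$$
Here $w_1=0$ and $\xi_1=0$. With $p_{t,i}=\phi'_-(y_i,f_t(x_i))$, recursion (2.1) becomes
$$w_{t+1}=w_t-\frac{\eta_t}S\sum_{i\le M}p_{t,i}z_i,\qquad
\xi_{t+1,l}=\xi_{t,l}-\frac{\eta_t\mu_l}S\Big(\phi'_-(y_b,\xi_{t,l})+\frac1N\sum_{i\le M}a_{il}p_{t,i}\Big).$$
Interpolate $(w_t,\xi_t)$ linearly between the times $S_t/S$. Stop at $S_T/S$, or earlier if $|w|$ reaches $R$ or some $|\xi_l(s)-g(\mu_ls)|$ reaches $1$. Up to this time, all derivatives above are bounded independently of $N$, $S$ and $y$. Each step therefore moves the curve by $O(1/S)$.

Lemma 1 applies to $\xi_l$ and $\mu_l\phi(y_b,\cdot)$ with $\Delta=O(1/N+1/S)$. Thus $\xi_l(s)=g(\mu_ls)+o(1)$ uniformly as $N,S\to\infty$. The offsets in (3.4) are then $\tilde c_i(s)+o(1)$, and in particular are bounded by $C_1$. So Lemma 1 applies to $w$ and $G_y$ with
$$\Delta(s)=2\delta+2C_2\sum_i|\tilde c_i(s)-c_i(s)|+o(1).$$
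It gives $|w-w_y|^2\le4\delta(L+1)+o(1)$.

Choose $\delta$ small, then $N$ large, and then $C_0$ large. The curve is not stopped early, and (3.4) gives the claim. ■

### 3.3 Separating the time scales

Split $w=(w^1,\dots,w^k)$ into blocks, and suppose that each $P_j$ is strongly convex. Define $\bar w_y$ recursively as follows. With $\bar w_y^1,\dots,\bar w_y^{j-1}$ fixed, minimize $G_{y,j}$ over all remaining blocks. Keep the $j$-th block of the minimizer as $\bar w_y^j$.

**Lemma 4** *For every $\varepsilon>0$, one can rescale the blocks and choose the stages so that $|\ell(w_y(L))-\ell(\bar w_y)|\le\varepsilon$ for all $y\in\mathcal Y_0^n$.*

**Proof** For large $\Lambda$, use the squared norm $\sum_j\Lambda^{-2j}|w^j|^2$, which amounts to rescaling the blocks. The velocity of block $j$ is then $-\Lambda^{2j}$ times the corresponding block of a subgradient. Give stage $j$ the length $\Lambda^{1-2j}$.

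Each $G_{y,j}$ is coercive uniformly in $y$ and decreases during its stage. By induction, the flow stays in a compact set independent of $y$ and $\Lambda$, on which the subgradients are bounded. Hence the blocks before $j$ move by $O(1/\Lambda)$ during stage $j$.

Let $a$ minimize $G_{y,j}$ with those blocks fixed at their values at the start of stage $j$. Its squared distance from the starting point, in the weighted norm, is $O(\Lambda^{-2j})$. By (3.2), the stage ends with value at most $G_{y,j}(a)+O(1/\Lambda)$.

The earlier blocks have moved by $O(1/\Lambda)$, so strong convexity puts the endpoint within $O(\Lambda^{-1/2})$ of $a$ in the original norm. The point $a$ depends continuously on $y$ and the fixed blocks. Induction on $j$ now gives $w_y(L)\to\bar w_y$ uniformly in $y$. ■

### 3.4 Proof of Theorem 1

**Proposition 2** *For every continuous $\Psi:\mathcal Y_0^n\to\mathbb R^n$ and $\varepsilon>0$, some controlled system satisfies $|c+\ell_i(w_y(L))-\Psi_i(y)|\le\varepsilon$ for all $i$ and $y$.*

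**Proof** *A network for $\Psi$.* Let
$$\sigma(r)=\arg\min_q\{\psi(r+q)+q^2/2\}.$$
This function is Lipschitz. It satisfies $-\sigma(r)\in\partial\psi(r+\sigma(r))$, and $r+\sigma(r)$ ranges over $\mathbb R$. If $\sigma$ were a polynomial, it would be affine, and $\psi$ would be a polynomial of degree at most two. So $\sigma$ is not a polynomial.

By Leshno et al. (1993), for any continuous non-polynomial $\sigma$, linear combinations of the functions $\sigma(\langle a,u\rangle+b)$ are dense among continuous functions on compact subsets of $\mathbb R^n$. Apply $e$ and $\sigma$ coordinatewise. The map $e$ is continuous and injective, so it is a homeomorphism of $\mathcal Y_0^n$ onto its image. Hence there are $A\in\mathbb R^{p\times n}$, $A'\in\mathbb R^{n\times p}$ and $b\in\mathbb R^p$ with
$$\big\|c\mathbf 1+e(y)+A'\sigma(Ae(y)+b)-\Psi(y)\big\|_\infty\le\varepsilon/3\qquad\text{for all }y.\tag{3.5}$$

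*The stages.* Let $d$ be a large integer and $\delta=d^{-1/2}$. Use the following blocks, in this order:
$$u\in\mathbb R^n,\qquad v_1,\dots,v_d\in\mathbb R^p,\qquad q\in\mathbb R^p,\qquad v_1',\dots,v_d'\in\mathbb R^n.$$
Put $\alpha=(\vartheta d)^{-1}\sum_kv_k$, $\alpha'=(\vartheta d)^{-1}\sum_kv_k'$ and $\ell=u+\alpha'$. Define
$$F_y(u,\alpha,q,\alpha')=\sum_{i=1}^n\phi(y_i,c+u_i+\alpha_i')+\frac{|u|^2}{2\gamma}+\sum_{j=1}^p\psi(b_j+\alpha_j+q_j)+\frac{|q|^2}2.$$
In the stages of $u$ and $q$, the objective is
$$F_y+\frac\delta2\Big(|Au|^2+\sum_k|v_k|^2+|A'q|^2+\sum_k|v_k'|^2\Big).\tag{3.6}$$
In the stage of $v_k$, subtract $\delta\vartheta\langle Au,v_k\rangle$ from (3.6). In the stage of $v_k'$, subtract $\delta\vartheta\langle A'q,v_k'\rangle$.

Since $\vartheta\le1$, the parts of these objectives that do not involve $y$ are nonnegative and strongly convex. They are attainable by Lemma 2 and the identity
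$$2^{-d}\sum_{z\in\{-1,1\}^d}(1-\vartheta z_k)\Big(r+\sum_lz_lr_l\Big)^2=r^2+\sum_lr_l^2-2\vartheta rr_k,$$
applied to each coordinate of $(Au,v_1,\dots,v_d)$ and of $(A'q,v_1',\dots,v_d')$. In stages where the cross term is absent, replace the weights $1-\vartheta z_k$ by $1$.

We now compute $\bar w_y$ as $d\to\infty$. All estimates are uniform in $y$.

*The stage of $u$.* Comparison with $v=v'=0$ bounds the minimum of (3.6) by $\min_{u,q}F_y(u,0,q,0)+O(\delta)$. So $u$ and $q$ are bounded at the minimizer. Since $\delta\sum_k|v_k|^2\ge\vartheta^2\sqrt d\,|\alpha|^2$, we have $\alpha\to0$ there, and likewise $\alpha'\to0$. Thus $(u,q)$ minimizes $F_y(\cdot,0,\cdot,0)$ up to $o(1)$. Strong convexity gives $u=e(y)+o(1)$.

*The stages of $v_1,\dots,v_d$.* Now $u$ is fixed. Let
$$H(\alpha)=\min_{q,v'}\Big\{F_y+\frac\delta2\Big(|A'q|^2+\sum_k|v_k'|^2\Big)\Big\}.$$
This function is convex, and $0\le H(\alpha)\le F_y(u,\alpha,0,0)$. Its subgradients on the ball $|\alpha|\le|Au|+1$ are therefore bounded by a constant $C$ independent of $d$.

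Put $a_k=(\vartheta d)^{-1}\sum_{l<k}v_l$. The stage of $v_k$ minimizes
$$H(\alpha)+\frac\delta2\Big(|v_k-\vartheta Au|^2+\sum_{l>k}|v_l|^2\Big)$$
over $v_k,\dots,v_d$. At the minimizer, some $\zeta\in\partial H(\alpha)$ satisfies
$$v_k=\vartheta Au-\frac{\zeta}{\delta\vartheta d},\qquad v_l=-\frac{\zeta}{\delta\vartheta d}\quad(l>k).$$
Consequently $\alpha=a_k+Au/d-t\zeta$ for some $t>0$. Monotonicity of $\partial H$ gives $|\zeta|\le|\zeta_0|$ for every $\zeta_0\in\partial H(a_k+Au/d)$. Moreover,
$$a_{k+1}=a_k+\frac{Au}d-\frac{\zeta}{\delta\vartheta^2d^2}.$$
Take $d$ so large that $C\le\vartheta^2\sqrt d$. Induction on $k$ then gives $|a_k+Au/d|\le|Au|+1$ and
$$\Big|a_{k+1}-\frac kdAu\Big|\le\frac{Ck}{\delta\vartheta^2d^2}\le\frac{C}{\vartheta^2\sqrt d}.$$
After these stages, $\alpha=a_{d+1}=Au+o(1)$.

*The remaining stages.* With $u$ and $\alpha$ fixed, the argument for the first stage gives $q=\sigma(\alpha+b)+o(1)$. Then apply the argument for the blocks $v_k$ to the blocks $v_k'$, with $H(\alpha')=\sum_i\phi(y_i,c+u_i+\alpha_i')$. It gives $\alpha'=A'q+o(1)$.

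We have shown that $\ell(\bar w_y)=e(y)+A'\sigma(Ae(y)+b)+o(1)$. Fix a large $d$, and combine (3.5) with Lemma 4. ■

**Proof of Theorem 1.** Take the system from Proposition 2 with accuracy $\varepsilon/2$. Apply Proposition 1 with accuracy $\varepsilon/2$, $s_0=L$ and $S=S_T/L$, and multiply its constant by $\max\{1,L\}$. ■

### 3.5 Proof of Theorem 4

Here $c=0$. Lemma 2 holds with $\vartheta=1$, so the square of any linear form can be switched on in chosen stages and off in the others. Start from a system in Proposition 2 with $|\ell_i(w_y(L))-\Psi_i(y)|\le1/4$.

Prolong its last stage to time $L'=\Gamma(L+1)$. Add variables $r\in\mathbb R^n$, and replace $\ell(w)$ by $\ell(w)+\delta r$ in the terms containing the labels $y_1,\dots,y_n$. Add to the objective
$$\tfrac12|r-\ell(w)|^2\ \text{ on }[L,L+\tau],\qquad \tfrac\Lambda2|w|^2\ \text{ on }[L+\tau,L'],$$
where $\tau\le1/2$ and $\delta\le1$. By (3.3), the flow is bounded independently of $\tau$, $\delta$ and $\Lambda$.

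When $\delta=0$, we have $r(L)=0$ and $r'=\ell(w)-r$ on $[L,L+\tau]$. Hence $r(L+\tau)=\tau\ell(w_y(L))+O(\tau^2)$. Fix $\tau$ so small that $\Psi_i(y)r_i(L+\tau)\ge\tau/2$.

For $\delta>0$, Lemma 1 shows that $r(L+\tau)$ changes by $O(\sqrt\delta)$. After that time, $|r'|=O(\delta)$ independently of $\Lambda$. We can therefore fix $\delta>0$ so that $\Psi_i(y)r_i\ge\tau/4$ on $[L+\tau,L']$.

On this last interval, $w'=-\Lambda w+O(1)$. For large $\Lambda$, it follows that $|\ell_i(w)|\le\delta\tau/8$ on $[L+1,L']$. Thus
$$\Psi_i(y)\big(\ell_i(w)+\delta r_i\big)\ge\delta\tau/8\qquad\text{on }[L+1,\Gamma(L+1)].$$
Apply Proposition 1 with $s_0=L+1$, accuracy $\delta\tau/16$ and scale $S/(L+1)$. ■

## 4. Existence of Penalties

**Proof of Theorem 2.** (a) Up to a term depending only on $y$, the loss is $\frac a2f^2-b(y)f$. Put $\mathbf K=\frac1m(K(x_i,x_j))_{i,j}$ and $\Pi=\prod_{t<T}(I-\eta_ta\mathbf K)$. The vector of fitted values is $(I-\Pi)b(\mathbf y)/a$.

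On the range of $\mathbf K$, the eigenvalues of $\Pi$ lie in $(0,1)$. For $f\in\mathcal H_K$, the vector $\mathbf f=(f(x_i))_i$ belongs to that range. Set
$$\Omega(f)=\frac a{2m}\langle\mathbf f,\Pi(I-\Pi)^{-1}\mathbf f\rangle,$$
and set $\Omega=+\infty$ outside $\mathcal H_K$. The first order condition for $\mathcal E_{\mathbf y}+\Omega$ gives exactly the fitted values above.

(b) Let $\{y^+,y^-\}$ be $\{1,-1\}$ in case (C) and $\{y_b,0\}$ in case (R). Put $\chi=\phi(y^+,\cdot)-\phi(y^-,\cdot)$. The two losses have different subdifferentials at $0$, so $\chi$ is not constant on $(-B,B)$. Choose $v^\pm\in(-B,B)$ with $\chi(v^+)-\chi(v^-)=2\Delta>0$.

Apply Corollary 1 with $h(y^\pm)=v^\pm$ and a small $\varepsilon$. Let $\mathbf y^\pm$ have its first $k$ labels equal to $y^\pm$. Suppose (2.3) holds, so that $\Omega$ is finite at both iterates. Test each iterate against the other and add the two inequalities, as in Rochet (1987). The penalty cancels, leaving
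$$2\epsilon\ge\frac1m\sum_{i\le k}\Big[\chi\big(f_T^{\mathbf y^+}(x_i)\big)-\chi\big(f_T^{\mathbf y^-}(x_i)\big)\Big]\ge\frac{k\Delta}m\ge\frac\Delta{2C_0}.$$
So $\epsilon_0=\Delta/(5C_0)$ works. The values in this sum lie in $(-B,B)$, so the same argument applies to $\hat f_T$. ■

The next proof tests the symmetry of a Jacobian, as Reehorst and Schniter (2019) did for denoisers.

**Proof of Theorem 3.** Let $r_t=(f_t(x_k)-y_k)_k$ and $W_t=\operatorname{diag}U''(r_t)$. Then $r_1=-\mathbf y$ and $r_{t+1}=r_t-\eta_t\mathbf KU'(r_t)$.

Suppose $\Omega$ is an exact penalty, and let $\Phi(\mathbf y)=m\min(\mathcal E_{\mathbf y}+\Omega)$. Testing with $f_T^{\mathbf y}$ gives
$$\Phi(\mathbf y')-\Phi(\mathbf y)\le-\langle U'(r_T(\mathbf y)),\mathbf y'-\mathbf y\rangle+O(|\mathbf y'-\mathbf y|^2).$$
Exchanging $\mathbf y$ and $\mathbf y'$ shows that $\nabla\Phi=-U'(r_T)$ on $(-B,B)^m$. This gradient is $C^1$, so its Jacobian
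$$M=W_T(I-\eta_{T-1}\mathbf KW_{T-1})\cdots(I-\eta_1\mathbf KW_1)$$
is symmetric.

Put $h=U'''/U''$ and $p_k=h(-y_k)(\mathbf KU'(-\mathbf y))_k$. As $\eta\to0$,
$$(W_t)_{kk}=(W_1)_{kk}(1-S_tp_k)+o(\eta).$$
Expand the product defining $M$. The terms with two factors $\mathbf K$ are multiples of the symmetric matrix $W_1\mathbf KW_1\mathbf KW_1$, up to $O(\eta^3)$. The terms with one factor give
$$M_{ij}-M_{ji}=\mathbf K_{ij}(W_1)_{ii}(W_1)_{jj}(p_i-p_j)\sum_{t<T}\eta_t(S_T-S_t)+o(\eta^2).\tag{4.1}$$
The sum is a positive multiple of $\eta^2$. It remains to find $\mathbf y\in(-B,B)^m$ with $p_i\ne p_j$.

Suppose there is none. Let $-\mathbf y$ have a single nonzero entry $v$, first in position $i$ and then in position $j$. Since $U'(0)=0$ and $U'(v)\ne0$, we obtain
$$h(v)\mathbf K_{ii}=h(0)\mathbf K_{ij}=h(v)\mathbf K_{jj}.$$
So $h$ is constant on $(-B,B)$. The constant is nonzero because $U$ is not quadratic there. Hence $\mathbf K_{ii}=\mathbf K_{ij}=\mathbf K_{jj}$, which means $K_{x_i}=K_{x_j}$, a contradiction.

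For a suitable $\mathbf y$, therefore, (4.1) is nonzero for all small $\eta$. If $U$ is analytic, its left side is an analytic function of $\eta$ that does not vanish identically. It has countably many zeros for each $T$, and the union over $T$ is countable. ■

## 5. Conclusion and Discussion

Among margin-based and distance-based losses, the identification of early stopping with a penalized estimator is special to least squares. For every other such loss, the last iterate can respond to the labels in any continuous way. The agreement of learning rates found by Hu and Lei (2022) therefore cannot be derived from a label-independent penalty valid for all samples.

Our results do not contradict those rates. The samples in Theorems 1, 2(b) and 4 are designed rather than drawn independently, and the constant $C_0$ is not explicit. Theorem 3 applies to ordinary kernels and inputs, but it excludes only exact penalties. We do not know how large the violation of (2.3) can be for a fixed kernel in low dimension with random inputs. Remark 2 shows that averaging imposes constraints that the last iterate lacks, and we have not determined all of them.

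## Appendix A. Proofs of the technical lemmas

**Proof of Lemma 2.** Let $J=[a,b]$, where $a<b$ are points at which $\psi$ is differentiable. Put $\omega_J=(\psi'(b)-\psi'(a))/(b-a)$. The function $\psi_J(v)=|J|^{-1}\int_J\psi(r+v)\,dr$ has derivative $(\psi(b+v)-\psi(a+v))/|J|$, so $\psi_J''(0)=\omega_J$.

Let $h=N^{-1/2}$, $r_i=a+i|J|/N$, and $D(r)=\psi(r+hv)+\psi(r-hv)-2\psi(r)$. For bounded $v$, the variation of $D$ on $J$ is at most
$$\int_J\big[\psi'(r+h|v|)-\psi'(r-h|v|)\big]\,dr=O(h).$$
Comparing the sum with the integral, we obtain
$$\sum_{i=1}^ND(r_i)=\frac{\psi_J(hv)+\psi_J(-hv)-2\psi_J(0)}{h^2}+O(h)\longrightarrow\omega_Jv^2$$
locally uniformly in $v$. Only the offsets $r_i$ and the additive constant depend on $J$. Hence $(\omega_{J_j}\lambda^2)_j$ is attainable for any such intervals $J_j$.

Since $\psi$ is not a polynomial of degree at most two, there are two quotients $0\le\omega_-<\omega_+$. Adding two tuples lets us choose any of the coefficients $2\omega_-$, $\omega_-+\omega_+$ and $2\omega_+$ in each stage. Rescaling $\lambda$ proves the claim with $\vartheta=(\omega_+-\omega_-)/(\omega_++\omega_-)$.

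If $\psi$ is not both smooth and strongly convex, then $\omega_-/\omega_+$ can be arbitrarily small. Passing to the limit gives $\vartheta=1$. ■

**Proof of Lemma 3.** Since $0$ is not a minimizer, the set $\{v:\phi(y_b,v)\le\phi(y_b,0)\}$ lies on one side of $0$. So $g$ has constant sign, and it does not vanish identically. It is Lipschitz, and (3.2) gives $\int_0^\infty|g'|^2\le\phi(y_b,0)$. Thus $|g(s)|\le C\min\{s,\sqrt s\}$. For $1/2<z<1$, the integral
$$I(z)=\int_0^\infty g(\mu)\mu^{-z-1}\,d\mu$$
is therefore finite and nonzero.

Suppose a finite signed measure $\nu$ on $(0,L]$ annihilates every $g(\mu\,\cdot)$. Integrating against $\mu^{-z-1}d\mu$ and using Fubini's theorem gives $I(z)\int s^z\,d\nu(s)=0$ for $1/2<z<1$. The last integral is analytic for $\operatorname{Re}z>0$, so it vanishes at every positive integer. By the Weierstrass theorem, $\nu=0$. The Hahn–Banach theorem gives the density. ■
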